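\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\bthin}{\tilde\beta_{\rm thin}}
\newcommand{\bQ}{\tilde\beta_{\rm QCox}}

\title{\bf\large Moment-assisted subsampling for the Cox model in linear time with minimax optimal loss of efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With time-dependent covariates, the cost of the Cox partial likelihood is quadratic in the sample size $n$. The moment-assisted subsampling estimator of Su and Wang (2025) is much cheaper, but its theory reaches whole-data efficiency only at superlinear cost and with a moment function that is unknown in practice. This paper strengthens their limit theorem and determines the optimal order of the trade-off between cost and efficiency. We construct a feasible estimator that uses $O(m)$ covariate evaluations per subject and is root-$n$ consistent and asymptotically normal for every $m\ge1$. Its relative excess variance over the whole-data estimator is $O(m^{-2})$ for covariate paths of bounded variation and $O(m^{-3})$ for Lipschitz paths, and each further derivative gains two powers of $m$. For nested case-control sampling the excess is of order $m^{-1}$. No smoothness of the baseline hazard is needed. A local minimax bound shows that none of these exponents can be improved, even by choosing the evaluations adaptively. In particular, any diverging number of evaluations per subject suffices for whole-data efficiency, and in general no bounded number does.
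\end{abstract}

\noindent{\it Keywords:} Cox regression, Minimax lower bound, Randomized quadrature, Subsampling, Time-dependent covariate.

\section{Introduction}

The proportional hazards model (Cox, 1972) is usually fitted by maximizing the partial likelihood. When covariates change over time, this requires the covariate of every subject at risk at every failure time. A sample of size $n$ therefore calls for a number of covariate evaluations of order $n^2$, which is prohibitive for large cohorts.

Several strategies reduce the cost of Cox regression. Divide-and-conquer methods distribute the work (Wang et al., 2021). Mini-batch methods use small risk sets and approach full efficiency as the batch size grows (Tarkhan and Simon, 2020; Zeng et al., 2024). Iashchinskaia and Gladin (2026) obtain first-order equivalence to the whole-data estimator by grouping risk sets, but do not treat time-dependent covariates. Optimal subsampling (Zhang et al., 2024; Han et al., 2026) keeps $r\ll n$ informative subjects and converges at the rate $r^{-1/2}$.

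A subsample estimator can be improved by one pass through the whole data. The one-step efficient score (OSES) estimator of Wang, Zeng and Lin (2024) is fully efficient if $r^2/n\to\infty$, at a cost of order $rn$. The MCox estimator of Su and Wang (2025) uses the whole-data average of a moment function $h$. Their main theorem gives its asymptotic normality for a fixed $h$, and the variance equals the whole-data variance when $h$ is the efficient score. For time-dependent covariates, this leaves two gaps. First, for that choice of $h$ their Condition 3(ii) is equivalent to $r^2/n\to\infty$, whereas linear computing time requires $r^2\log r=O(n)$. The two requirements are incompatible. Second, the efficient score must be estimated from a pilot sample of some size $r_0$. The estimated moment is not covered by the theorem, and its average costs order $r_0n$.

One can instead keep all subjects and evaluate their covariates at fewer times. Nested case-control sampling with $m$ controls per failure (Thomas, 1977) uses $O(mn)$ evaluations and inflates the variance by the factor $1+1/m$ when the regression coefficient is zero (Goldstein and Langholz, 1992). Dempsey (2022) finds a loss of the same order for Poisson sampling of times in parametric intensity models.

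\begin{table}[htbp]
\caption{Cost and accuracy with time-dependent covariates. The integer $\alpha\ge2$ describes the paths: $\alpha=2$ for bounded variation, $\alpha=3$ for Lipschitz paths, and so on.}
\label{tab}
\centering\small
\begin{tabular}{lll}
\toprule
Method & Evaluations & Relative excess variance\\
\midrule
Whole data & $O(n^2)$ & $0$\\
OSES, $r^2/n\to\infty$ & $O(rn)$ & $0$\\
MCox, fixed non-optimal moment & $O(n+r^2)$ & order $n/r$\\
MCox, estimated optimal moment & $O(r_0n+r^2)$ & not covered by its theory\\
Nested case-control & $O(mn)$ & $1/m$ at $\beta_0=0$\\
QCox (Theorem \ref{th2}) & $O(mn)$ & $O(m^{-\alpha})$\\
Any method (Theorem \ref{th3}) & $O(mn)$ & at least order $m^{-\alpha}$, worst case\\
\bottomrule
\end{tabular}
\end{table}

This paper closes both gaps and finds the optimal order of the loss; see Table \ref{tab}. Theorem \ref{th1} extends the main theorem of Su and Wang (2025) to a family of estimators that contains MCox. It needs fewer conditions, and it holds in linear time for every square integrable moment function of unit cost. Theorem \ref{th2}, our main result, concerns a feasible quadrature-based estimator, called QCox, whose relative excess variance is $O(m^{-\alpha})$. Theorem \ref{th3} gives the matching lower bound.

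The construction draws on several known ideas. The moment correction is due to Su, Wang and Wang (2023) and Su and Wang (2025), and its two-level form resembles multilevel Monte Carlo (Giles, 2008). Stratified random quadrature, its combination with interpolation, and lower bounds based on random bumps are classical in numerical integration (Bakhvalov, 1959; Haber, 1966; Novak, 1988). The closest statistical use that we know is Waagepetersen (2008), who approximates the score of a parametric point process using random, possibly stratified, dummy points. Our contribution is to attain the optimal quadrature rates when the baseline hazard is unknown and arbitrary, and to show that no estimator of any form does better.

Section \ref{sec2} gives the estimators and the theorems, and Section \ref{sec3} discusses their scope. All proofs are in Appendix A.

\section{Methodology}\label{sec2}
\subsection{Model Setup}

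Scale time so that the study ends at $1$. Let $X$ be a left-continuous covariate path on $[0,1]$ with values in $\mathbb R^p$, where $p$ is fixed. Given $X$, the failure time $T$ has hazard $\lambda_0(t)e^{\beta_0^\T X(t)}$ and is independent of the censoring time $C\le1$. Put $Y=\min(T,C)$ and $\Delta=I(T<C)$. The data are $n$ independent copies $Z_i$ of $Z=(Y,\Delta,X)$. An \emph{evaluation} is a request for one value $X_i(t)$ with $t\le Y_i$.

Let $R(t)=I(Y\ge t)$, $N(t)=\Delta I(Y\le t)$, $\Lambda_0(t)=\int_0^t\lambda_0$ and $M(t)=N(t)-\int_0^tRe^{\beta_0^\T X}d\Lambda_0$. Integrals from $0$ to $t$ are over $(0,t]$. With $x^{\otimes0}=1$, $x^{\otimes1}=x$ and $x^{\otimes2}=xx^\T$, define
\[
s^{(l)}(t)=E\{R(t)e^{\beta_0^\T X(t)}X(t)^{\otimes l}\},\qquad \bar X=s^{(1)}/s^{(0)},\qquad F(t)=EN(t),
\]
so that $dF=s^{(0)}d\Lambda_0$. Define also the $(p+1)$-vector and the $p\times(p+1)$ matrix
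\[
G(t)=e^{\beta_0^\T X(t)}(1,X(t)^\T)^\T,\qquad H(t)=(-\bar X(t),I_p)/s^{(0)}(t).
\]
The efficient score is
\[
\psi(Z)=\int_0^1(X-\bar X)\,dM=\Delta\{X(Y)-\bar X(Y)\}-\int_0^YHG\,dF .
\]
It has mean zero and variance $\Sigma_0=\int_0^1(s^{(2)}/s^{(0)}-\bar X^{\otimes2})\,dF$. The whole-data partial likelihood estimator $\hat\beta$ has asymptotic variance $n^{-1}\Sigma_0^{-1}$ (Andersen and Gill, 1982).

\subsection{Quadrature-based Moment-assisted Subsampling Method}

Draw a uniform subsample of size $r$, and within it a pilot sample of size $r_0$. (Poisson subsampling reduces to this case by conditioning on the realized size.) Label these subjects as the first $r$ and the first $r_0$, and write $\PP_j$ for the average over the first $j$ subjects. A maximizer or an inverse that does not exist is set to zero; the probability of this tends to zero in our theorems.

We first replace the subsample partial likelihood by a cheaper one. Let $t_1<\dots<t_{r_1}$ be the failure times in the subsample, and let subject $i_a$ fail at $t_a$. Choose an integer $1\le d\le r$, put $w=\lceil r/d\rceil$, and cut $\{1,\dots,dw\}$ into $d$ consecutive runs of length $w$. Independently for each subject $j\le r$ and each run $s$, draw $J_{js}$ uniformly from that run. Let $\mathcal C_a$ consist of $i_a$ and all subjects who drew $a$. The \emph{thinned} estimator $\bthin$ maximizes the concave function
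\[
\tilde l(\beta)=\frac1r\sum_{a=1}^{r_1}\Big[\beta^\T X_{i_a}(t_a)-\log\sum_{j\in\mathcal C_a}R_j(t_a)e^{\beta^\T X_j(t_a)}\Big].
\]
This takes at most $(d+1)r$ evaluations. For $d=r$, $\tilde l$ is the ordinary log partial likelihood.

On the pilot sample, compute the ordinary partial likelihood estimator $\check\beta$ and its observed information per subject $\check\Sigma$. Let $\check F=\PP_{r_0}N$ and $\check S^{(l)}=\PP_{r_0}Re^{\check\beta^\T X}X^{\otimes l}$. Define $\check X,\check G,\check H$ by substituting $\check\beta$ and $\check S^{(l)}$ in $\bar X,G,H$. Let $\kappa(t)$ be the last pilot failure time not exceeding $t$, or $0$ if there is none. The estimated score is
\[
\check\psi(Z)=\Delta\{X(Y)-\check X(\kappa(Y))\}-\int_0^Y\check H\check G\,d\check F .
\]
For a given vector of moment functions $h$, let $\check A$ be the slope matrix in the least squares regression, with intercept, of $\check\psi$ on $h$ in the pilot sample. Put
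\begin{equation}\label{bh}
\tilde\beta_h=\bthin+\check\Sigma^{-1}\check A(\PP_nh-\PP_rh).
\end{equation}
When $r_0=d=r$, this is the MCox estimator.

We next construct a moment function that is nearly optimal and needs few evaluations. Fix an integer $k\ge1$. For $m\ge1$, call the nonempty sets $((j-1)/m,j/m]\cap(0,Y]$ cells. On a cell $(u,v]$, let $\Pi_mf$ be the polynomial of degree less than $k$ that agrees with $f$ at the points $u+(v-u)l/k$, $l=1,\dots,k$. Let $\check\rho_m=\check H(\check G-\Pi_m\check G)$ on $(0,Y]$, and $\check\rho_m=0$ elsewhere. Give each subject its own independent uniform variables $U_1,U_2,\dots$ on $(0,1)$. With $\check Q$ the quantile function of $\check F/\check F(1)$, set
\begin{equation}\label{hm}
\check h_m=\Delta\{X(Y)-\check X(\kappa(Y))\}-\int_0^Y\check H\,\Pi_m\check G\,d\check F
-\frac{\check F(1)}m\sum_{j=1}^m\check\rho_m\Big\{\check Q\Big(\frac{j-U_j}m\Big)\Big\}.
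\end{equation}
Thus the interpolant is integrated exactly, and the residual is integrated by stratified sampling. Only $\check G$ is interpolated, so $H$ and $F$ need not be smooth. The QCox estimator and its variance estimator are
\[
\bQ=\bthin+\check\Sigma^{-1}(\PP_n\check h_m-\PP_r\check h_d),\qquad
\widehat V=n^{-1}\check\Sigma^{-1}(\PP_n\check h_m^{\otimes2})\check\Sigma^{-1}.
\]

A choice of sizes that is valid in all our theorems is
\begin{equation}\label{tune}
r_0=\lceil n^{1/3}\rceil,\qquad r=\lceil n^{3/4}\rceil,\qquad d=\lceil n^{1/6}\rceil .
\end{equation}
Since $Y$ is an interpolation node, QCox then uses at most $(k+1)mn+O(n^{11/12})$ evaluations. If each maximization takes $O(\log n)$ iterations, as Su and Wang (2025) assume, all work on the two subsamples takes $o(n)$ time. Hence \eqref{bh} takes $O(n)$ time when $h$ has unit cost.

For QCox, tabulate $\check X$ and $\int_0^tu^l\check H(u)\,d\check F(u)$, $l<k$, at zero and at the pilot failure times. The integral in \eqref{hm} then costs $O(1)$ per cell, once $Y$ has been located among these times. If $\lambda_0$ is bounded, a table of $r_0$ equal bins locates $Y$ in $O(1)$ expected time, so the total expected time is $O(mn)$. Otherwise binary search adds $O(n\log r_0)$ comparisons and no evaluations.

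\subsection{Asymptotic Properties}

We use Euclidean norms for vectors and matrices. For a function $f$ of time, $\|f\|_V$ denotes $\|f\|_\infty$ plus the total variation of $f$.

\begin{condition}\label{c1}
For some constant $B$: (i) $\|X\|_V\le B$ almost surely; (ii) $\|\beta_0\|\le B$ and $\Lambda_0(1)\le B$; (iii) $P(Y\ge1)\ge1/B$; (iv) $\sigma_{\min}(\Sigma_0)\ge1/B$.
\end{condition}

\begin{condition}\label{c2}
Let $\alpha\ge2$ be an integer and $\ell=\lfloor\alpha/2\rfloor-1$. Almost surely there are functions $X^{(0)}=X,X^{(1)},\dots,X^{(\ell)}$, each an indefinite integral of the next, with $\|X^{(j)}\|_V\le B$. If $\alpha$ is odd, $X^{(\ell)}$ is also $B$-Lipschitz.
\end{condition}

Condition \ref{c1} is Condition 1 of Su and Wang (2025) with the constants named. We read their requirement of finite total variation as a nonrandom bound. Condition \ref{c2} adds nothing when $\alpha=2$, and asks for Lipschitz paths when $\alpha=3$.

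For a moment function $h$, let $A=\cov(\psi,h)\var(h)^{-1}$ and
\[
V_h=n^{-1}\Sigma_0^{-1}+(r^{-1}-n^{-1})\Sigma_0^{-1}\var(\psi-Ah)\Sigma_0^{-1}.
\]
This is the variance of Su and Wang (2025), as it appears in the proof of their Theorem 2.

\begin{theorem}\label{th1}
Suppose that Condition \ref{c1} holds and that $\var(h)$ is finite and nonsingular. If
\begin{equation}\label{rate}
r\min(r_0,d^2)\,\sigma_{\min}(V_h)\to\infty,
\end{equation}
then $V_h^{-1/2}(\tilde\beta_h-\beta_0)\stackrel d\to N(0,I)$. The choice \eqref{tune} satisfies \eqref{rate} for every $h$.
\end{theorem}

For $r_0=d=r$, \eqref{rate} is Condition 3(ii) of Su and Wang (2025). Their main theorem is thus recovered without their Conditions 3(i) and 4. Under \eqref{tune}, Condition 3(ii) is not needed either, and the time is linear.

We turn to the estimated moment. Let $\rho_m=H(G-\Pi_mG)$ on $(0,Y]$ and $\rho_m=0$ elsewhere, and let $Q$ be the quantile function of $F/F(1)$. The population quadrature error and its variance are
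\begin{equation}\label{em}
e_m=\int_0^1\rho_m\,dF-\frac{F(1)}m\sum_{j=1}^m\rho_m\Big\{Q\Big(\frac{j-U_j}m\Big)\Big\},\qquad \Gamma_m=E(e_m^{\otimes2}).
\end{equation}
Put $V_m=n^{-1}\Sigma_0^{-1}(\Sigma_0+\Gamma_m)\Sigma_0^{-1}$.

\begin{theorem}\label{th2}
Suppose that Condition \ref{c1} holds, $r_0^2=O(r)$ and $r\min(r_0,d^2)/n\to\infty$, as is the case under \eqref{tune}. Let $m\ge1$ be fixed or depend on $n$ in any way.
\begin{enumerate}
\item[(i)] We have $\bQ-\beta_0=\Sigma_0^{-1}\PP_n(\psi+e_m)+o_P(n^{-1/2})$. Moreover,
\[
V_m^{-1/2}(\bQ-\beta_0)\stackrel d\to N(0,I),\qquad n(\widehat V-V_m)\stackrel p\to0 .
\]
\item[(ii)] If Condition \ref{c2} holds with $\alpha\le2k+1$, then in the Loewner order
\[
n^{-1}\Sigma_0^{-1}\le V_m\le(1+Km^{-\alpha})\,n^{-1}\Sigma_0^{-1},
\]
where $K$ depends only on $B$, $p$ and $k$. In particular, this always holds with $\alpha=2$.
\item[(iii)] If $m\to\infty$, however slowly, then $\sqrt n(\bQ-\hat\beta)\stackrel p\to0$. For time-independent covariates this holds already with $m=k=1$.
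\end{enumerate}
\end{theorem}

The estimator does not use $\alpha$, so it adapts to every order up to $2k+1$. The pilot, which is the only sample on which an exact partial likelihood is fitted, may also grow arbitrarily slowly. Indeed, if $r_0\to\infty$ and $r_0\le n^{1/3}$, the sizes $d=\lceil r_0^{1/2}\rceil$ and $r=\lceil nr_0^{-3/4}\rceil$ satisfy the hypotheses, and the two subsamples use $o(n)$ evaluations.

We now show that the exponent $\alpha$ is optimal. Take $p=1$. For a given law of $X$, let $P_\beta$ be the Cox model with coefficient $\beta$, $\lambda_0=1$ and $C=1$, and let $\Sigma_0$ be the information at $\beta=0$. An estimator $\beta^*$ may see all $(Y_i,\Delta_i)$ for free, randomize, choose each evaluation in the light of earlier ones, and compute without limit. It has \emph{budget} $b$ if, for all large $n$, its expected number of evaluations is at most $bn$ under every $P_\beta$ with $|\beta|\le1/3$. Its local asymptotic risk is
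\[
\mathcal R(\beta^*)=\lim_{u\to\infty}\liminf_{n\to\infty}\sup_{|\beta|\le u/\sqrt n}E_\beta\min\{n(\beta^*-\beta)^2,4u^2\}.
\]

\begin{theorem}\label{th3}
For each integer $\alpha\ge2$ there is $c_\alpha>0$ such that the following hold. In each part, $P_0$ satisfies Conditions \ref{c1} and \ref{c2} with $B=3$.
\begin{enumerate}
\item[(i)] For every $b\ge1$ there is a law of $X$ under which every estimator with budget $b$ satisfies
\[
\mathcal R(\beta^*)\ge(1+c_\alpha b^{-\alpha})\Sigma_0^{-1}.
\]
\item[(ii)] There is a single law of $X$ under which, for all $b\ge1$, every estimator with budget $b$ satisfies $\mathcal R(\beta^*)\ge[1+c_\alpha b^{-\alpha}\{\log(2b)\}^{-2\alpha-2}]\Sigma_0^{-1}$.
\item[(iii)] Under these laws, QCox with \eqref{tune} and fixed $m$ has budget $(k+1)m+1$ and risk $\mathcal R(\bQ)=\Sigma_0^{-1}(\Sigma_0+\Gamma_m)\Sigma_0^{-1}$.
\end{enumerate}
\end{theorem}

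By Theorems \ref{th2} and \ref{th3}, the worst-case loss of efficiency at budget $b$ has exact order $b^{-\alpha}$ as $b\to\infty$. Part (ii) shows that the exponent cannot be improved even for one fixed distribution. For that distribution, no method with $O(n)$ evaluations is fully efficient.

\subsection{Connection with Nested Case-control Sampling}

The function $\tilde l$ has the form of a nested case-control partial likelihood. Its score is unbiased because of the symmetry that underlies such likelihoods (Borgan, Goldstein and Langholz, 1995). The difference from the usual design lies in the dependence between risk sets. Designs that limit the reuse of controls go back to Prentice (1986) and Robins, Prentice and Blevins (1989). In ours, each subject is used once in every run of consecutive failures.

The term $\int_0^YHG\,dF$ of a subject is thereby computed by stratified rather than simple Monte Carlo. Lemma \ref{l3} shows that the resulting error in the estimator is $O_P(r^{-1/2}d^{-1}+r^{-1})$. Independent sampling of $d$ controls adds an error of order $(rd)^{-1/2}$, which is negligible at the scale $n^{-1/2}$ only if the number of evaluations $rd$ is much larger than $n$. With thinning, $o(n)$ evaluations suffice. The cost of not knowing the baseline hazard is then asymptotically negligible, and only the quadrature variance $\Gamma_m$ remains.

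\section{Concluding Remark}\label{sec3}

Moment-assisted subsampling can give root-$n$ inference for the Cox model with a linear number of covariate evaluations, and with a loss of efficiency of the smallest possible order. The results are asymptotic with $p$ fixed, and we report no numerical experiments. The upper and lower bounds agree in order but not in their constants. The lower bound concerns paths that are accessed through evaluations. It does not apply when extra structure, such as a list of jump times, is supplied for free.

\appendix
\renewcommand{\thesection}{Appendix \Alph{section}}
\section{Proofs of Theorems 1--3}

Five lemmas come first; all of them assume Condition \ref{c1}. The letters $K$ and $c$ denote positive constants that depend only on $B,p,k,\alpha$ and may change from line to line. For a random vector $\xi$, write $\mathsf v(\xi)=E\|\xi-E\xi\|^2$. We use the inequality $\|fg\|_V\le\|f\|_V\|g\|_V$. We also use the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality: an empirical distribution function based on $r$ observations differs from its mean by more than $x$ in supremum norm with probability at most $2e^{-2rx^2}$ (Massart, 1990).

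Let
\[
W=(W^{(0)},W^{(1)},W^{(2)})=Re^{\beta_0^\T X}(1,X,X^{\otimes2}),\qquad \bar W=\PP_rW,\qquad s=EW .
\]
Then $\|W\|_V\le K$ and $s^{(0)}\ge c$, so that $\|H\|_V+\|\bar X\|_V\le K$.

\begin{lemma}\label{l1}
$E\|\bar W-s\|_\infty^2\le K/r$.
\end{lemma}
\begin{proof}
Each coordinate of $W(t)-W(0)$ is a difference of two left-continuous nondecreasing processes $D$ with $D(0)=0$ and $D\le K$. For such a process, $D(t)=\int_0^KI(\sigma_u<t)\,du$, where $\sigma_u=\inf\{t:D(t)>u\}$. Apply the DKW inequality to $\sigma_u$ for each $u$, and then Minkowski's inequality. The term $W(0)$ is a bounded random vector.
\end{proof}

The next lemma is an instance of the tensorization of maximal correlation (Witsenhausen, 1975).

\begin{lemma}\label{l2}
Let $J_1,\dots,J_r$ be independent and uniform on $\{1,\dots,w\}$. If $f_a$ is a function of the indicators $I(J_j=a)$, $j\le r$, then $\mathsf v(\sum_af_a)\le2\sum_a\mathsf v(f_a)$.
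\end{lemma}
\begin{proof}
We may assume that $w\ge2$ and that each $f_a$ is scalar, with standard deviation $\sigma_a$. Let $\chi_{ja}$ be the standardized indicator of $J_j=a$, and put $\chi_{Sa}=\prod_{j\in S}\chi_{ja}$. For fixed $a$, these products form an orthonormal basis in which $f_a$ can be expanded. For $a\ne a'$,
\[
E(\chi_{Sa}\chi_{S'a'})=I(S=S')\{-1/(w-1)\}^{|S|}.
\]
Hence $|\cov(f_a,f_{a'})|\le\sigma_a\sigma_{a'}/(w-1)$. Finally, $\sum_{a\ne a'}\sigma_a\sigma_{a'}\le(w-1)\sum_a\sigma_a^2$.
\end{proof}

\begin{lemma}\label{l3}
If $d\to\infty$, then
\[
\bthin-\beta_0=\Sigma_0^{-1}\PP_r\psi+O_P(r^{-1/2}d^{-1}+r^{-1}),\qquad
-\nabla^2\tilde l(\bthin)=\Sigma_0+O_P(d^{-1}+r^{-1/2}).
\]
\end{lemma}
\begin{proof}
Put $\nu=r/w$, so that $d/2\le\nu\le d$. On the convex cone of triples $u=(u_0,u_1,u_2)$ with $u_0>0$, $\|u_1\|\le Bu_0$ and $\|u_2\|\le B^2u_0$, define $\Phi=(\Phi_1,\Phi_2)$ by
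\[
\Phi_1(u)=u_1/u_0,\qquad \Phi_2(u)=u_2/u_0-\Phi_1(u)^{\otimes2}.
\]
With $W_a^*=\nu^{-1}\sum_{j\in\mathcal C_a}W_j(t_a)$,
\begin{equation}\label{der}
r\nabla\tilde l(\beta_0)=\sum_a\{X_{i_a}(t_a)-\Phi_1(W_a^*)\},\qquad -r\nabla^2\tilde l(\beta_0)=\sum_a\Phi_2(W_a^*).
\end{equation}
The map $\Phi$ is bounded on the cone, and its first two derivatives are bounded where $u_0\ge c/2$. Let $u$ and $y$ be in the cone with $y_0\ge c$. Treating the cases $\|u-y\|\le c/2$ and $\|u-y\|>c/2$ separately gives
\begin{equation}\label{tay}
\|\Phi(u)-\Phi(y)\|\le K\|u-y\|,\qquad \|\Phi(u)-\Phi(y)-\Phi'(y)(u-y)\|\le K\|u-y\|^2 .
\end{equation}
Also $\Phi'(y)y=0$, because $\Phi$ is scale invariant. Let $\mathcal G_t$ be the event $\PP_rR(t)\ge1/(2B)$. Then $\mathcal G_1\subset\mathcal G_t$, $P(\mathcal G_1)\to1$, and $\bar W^{(0)}(t)\ge c$ on $\mathcal G_t$. We write $E^*$ and $\mathsf v^*$ for moments conditional on the data.

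\emph{Step 1: one risk set.} Fix $t$ and $i$ such that $R_i(t)=1$ and $\mathcal G_t$ holds. Let $I_1,\dots,I_r$ be independent Bernoulli variables with mean $1/w$, and put
\[
W^*=\nu^{-1}\Big\{\sum_jI_jW_j(t)+(1-I_i)W_i(t)\Big\}.
\]
For $(i,t)=(i_a,t_a)$, this is $W_a^*$, with $I_j$ indicating that subject $j$ drew $a$. Expanding the fourth moment of a sum of independent terms gives
\[
E^*\|W^*-\bar W(t)\|^4\le K\nu^{-4}(\nu^2+\nu+1)\le Kd^{-2}.
\]
Let $v_j(t)=\Phi'\{\bar W(t)\}W_j(t)$, so that $\sum_jv_j(t)=0$. By \eqref{tay},
\begin{equation}\label{lin}
\Phi(W^*)=\Phi\{\bar W(t)\}+\nu^{-1}\sum_jI_jv_j(t)+f,\qquad E^*\|f\|^2\le Kd^{-2},
\end{equation}
where $f$ includes the term $\nu^{-1}(1-I_i)v_i(t)$. The middle term has conditional mean zero. Hence the bias $\eta_i(t)=E^*\Phi(W^*)-\Phi\{\bar W(t)\}$ satisfies $\|\eta_i(t)\|\le K/d$. Set $\eta_i(t)=0$ when $R_i(t)=0$ or $\mathcal G_t$ fails. The process $\eta_i=(\eta_{i1},\eta_{i2})$ is predictable.

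\emph{Step 2: the variance due to thinning.} Work on $\mathcal G_1$ and sum \eqref{lin} over the failures. The middle terms add up to $\nu^{-1}\sum_{j\le r}\sum_{s\le d}v_j(t_{J_{js}})$, where $v_j(t_a)$ is read as zero for $a>r_1$. These summands are conditionally independent. The variance of each is at most the squared oscillation of $a\mapsto v_j(t_a)$ on its run. For each $j$, the oscillations add up to at most $\|v_j\|_V\le K$. The middle terms therefore have total $\mathsf v^*$ at most $Kr/d^2$.

The remainders $f$ from different runs are conditionally independent, and Lemma \ref{l2} applies within each run. So their sum also has $\mathsf v^*\le Kr/d^2$. By Chebyshev's inequality,
\begin{equation}\label{sum}
\sum_a\Phi(W_a^*)=\sum_{i\le r}\int_0^1\{\Phi(\bar W)+\eta_i\}\,dN_i+O_P(r^{1/2}/d).
\end{equation}

\emph{Step 3: the bias of the score is a martingale.} For $i\in S$, the probability that $\{i\}\cup\{j:I_j=1\}=S$ is $p_S=w^{1-|S|}(1-1/w)^{r-|S|}$, which does not depend on $i$. At each time, with $0/0=0$,
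\[
\sum_iW_i^{(0)}\sum_{S\ni i}p_S\frac{\sum_{j\in S}W_j^{(1)}}{\sum_{j\in S}W_j^{(0)}}
=\sum_Sp_S\sum_{j\in S}W_j^{(1)}=\sum_jW_j^{(1)}=\sum_iW_i^{(0)}\Phi_1(\bar W).
\]
Thus $\sum_iW_i^{(0)}\eta_{i1}=0$, and so $\sum_i\int\eta_{i1}\,dN_i=\sum_i\int\eta_{i1}\,dM_i$. By the martingale isometry, its second moment is at most $Kr/d^2$. Likewise $\sum_iW_i^{(0)}\{X_i-\Phi_1(\bar W)\}=0$, which gives
\[
\sum_i\int_0^1\{X_i-\Phi_1(\bar W)\}\,dN_i=\sum_i\psi(Z_i)-\sum_i\int_0^1\{\Phi_1(\bar W)-\Phi_1(s)\}\,dM_i .
\]
The last sum has second moment at most $K$, by \eqref{tay} and Lemma \ref{l1}. Combining these facts with \eqref{der} and \eqref{sum} yields
\[
\nabla\tilde l(\beta_0)=\PP_r\psi+O_P(r^{-1/2}d^{-1}+r^{-1}).
\]

\emph{Step 4: the estimator.} By \eqref{der}, \eqref{tay}, \eqref{sum}, Lemma \ref{l1} and $\|\eta_i\|\le K/d$,
\[
-\nabla^2\tilde l(\beta_0)=\PP_r\int_0^1\Phi_2(s)\,dN+O_P(d^{-1}+r^{-1/2})=\Sigma_0+O_P(d^{-1}+r^{-1/2}).
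\]
The third derivatives of each summand of $\tilde l$ are, up to sign, third central moments of a distribution on a ball of radius $B$. Hence the third derivatives of $\tilde l$ are bounded by $K$ for all $\beta$. Since $\tilde l$ is concave and $\nabla\tilde l(\beta_0)=O_P(r^{-1/2})$, a unique maximizer exists with probability tending to one, and it lies within $O_P(r^{-1/2})$ of $\beta_0$. Taylor expansion of the gradient and the Hessian gives both claims.
\end{proof}

Below, a supremum over $z$ ranges over all observations whose path satisfies Condition \ref{c1}(i). We write $Pf$ for the integral of $f$ over a new observation, with the pilot held fixed.

\begin{lemma}\label{l4}
Let $r_0\to\infty$. Then $\|\check H\|_V=O_P(1)$, and each of
\[
\|\check\beta-\beta_0\|,\quad\|\check\Sigma-\Sigma_0\|,\quad\|\check H-H\|_\infty,\quad\|\check F-F\|_\infty,
\]
\[
\max_{i\le r_0}\|\check\psi(Z_i)-\psi(Z_i)\|,\quad(P\|\check\psi-\psi\|^2)^{1/2}
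\]
is $O_P(r_0^{-1/2})$.
\end{lemma}
\begin{proof}
Lemma \ref{l3} with $d=r=r_0$ covers $\check\beta$ and $\check\Sigma$, and the DKW inequality covers $\check F$. Lemma \ref{l1} and the rate of $\check\beta$ give $\|\check S^{(l)}-s^{(l)}\|_\infty=O_P(r_0^{-1/2})$. Since $s^{(0)}\ge c$ and $\|\check S^{(l)}\|_V=O_P(1)$, both claims about $\check H$ follow, and $\|\check X-\bar X\|_\infty=O_P(r_0^{-1/2})$. Integration by parts gives
\[
\Big\|\int_0^Y\check H\check G\,d\check F-\int_0^YHG\,dF\Big\|\le\|\check H\check G-HG\|_\infty+\|RHG\|_V\|\check F-F\|_\infty .
\]
Therefore, uniformly in $z$,
\[
\check\psi-\psi=\Delta\{\bar X(Y)-\bar X(\kappa(Y))\}+O_P(r_0^{-1/2}).
\]
The first term vanishes for pilot subjects. Let $\mu$ be the variation measure of the left-continuous function $\bar X$, so that $\|\bar X(t)-\bar X(u)\|^2\le K\mu[u,t)$ for $u\le t$. For $u<t$, the event $\kappa(t)\le u$ means that no pilot failure lies in $(u,t]$. Since $F$ is continuous, Fubini's theorem gives
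\[
E\int_0^1\|\bar X(t)-\bar X(\kappa(t))\|^2dF(t)\le K\int\!\!\int_u^1\{1-F(t)+F(u)\}^{r_0}\,dF(t)\,\mu(du)\le\frac K{r_0+1}.
\]
Markov's inequality completes the proof.
\end{proof}

Define $\check e_m$ by \eqref{em} with $\check\rho_m,\check F,\check Q$ in place of $\rho_m,F,Q$. Then $\check h_m=\check\psi+\check e_m$. Let $E_U$ integrate over the uniform variables only.

\begin{lemma}\label{l5}
(a) $E_Ue_m=E_U\check e_m=0$ and $\|e_m\|\le K$.
(b) Under Condition \ref{c2} with $\alpha\le2k+1$, $E_U\|e_m\|^2\le Km^{-\alpha}$.
(c) If $r_0\to\infty$, then $\sup_{m,z}m^2E_U\|\check e_m\|^2=O_P(1)$ and $\sup_{m,z}E_U\|\check e_m-e_m\|^2=o_P(1)$.
\end{lemma}
\begin{proof}
The points $(j-U_j)/m$ are independent and uniform on $m$ equal strata of $(0,1)$, so the means vanish. The variance of the $j$th summand in \eqref{em} is at most the squared oscillation of $\rho_m\circ Q$ on its stratum. Each oscillation is at most $2\|\rho_m\|_\infty$. Their sum is at most $\|\rho_m\|_V$, since $Q$ is monotone. Hence
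\begin{equation}\label{strat}
E_U\|e_m\|^2\le2m^{-2}\|\rho_m\|_\infty\|\rho_m\|_V,
\end{equation}
and the same holds for $\check e_m$ and $\check\rho_m$.

Assume Condition \ref{c2} with $\alpha\le2k+1$, so that $\ell<k$. Let $\omega_I$ be the variation of $G^{(\ell)}$ on a cell $I$. By the chain rule, $G^{(\ell)}$ is a smooth function of $X^{(0)},\dots,X^{(\ell)}$. Thus $\sum_I\omega_I\le K$, and $\omega_I\le K/m$ if $\alpha$ is odd.

Let $g$ be $G$ minus its Taylor polynomial of degree $\ell$ at the right endpoint of $I$. On $I$, the supremum and the variation of $g^{(\ell)}$ are at most $\omega_I$. Integrating $\ell$ times shows that those of $g$ are at most $m^{-\ell}\omega_I$. Interpolation reproduces polynomials of degree $\ell$, so $G-\Pi_mG=g-\Pi_mg$ on $I$. The suprema and variations of the Lagrange basis polynomials on $I$ depend only on $k$. Hence the supremum and the variation of $G-\Pi_mG$ on $I$ are at most $Km^{-\ell}\omega_I$. Jumps at the ends of cells are controlled by these suprema, and $\|H\|_V\le K$. It follows that
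\[
\|\rho_m\|_V\le Km^{-\ell},\qquad\|\rho_m\|_\infty\le Km^{-\ell}\max_I\omega_I .
\]
With \eqref{strat}, this proves (b). The case $\ell=0$ needs only Condition \ref{c1} and gives $\|e_m\|\le K$. Applied to $\check G$ and $\check H$, it gives $\sup_{m,z}\|\check\rho_m\|_V=O_P(1)$, which proves the first part of (c).

For the second part, let $f=\check F(1)\check\rho_m\circ\check Q-F(1)\rho_m\circ Q$. Then $E_U\|\check e_m-e_m\|^2\le m^{-1}\int_0^1\|f\|^2$, and $\sup_{m,z}\|f\|_\infty=O_P(1)$. The operators $\Pi_m$ are uniformly bounded in supremum norm, so Lemma \ref{l4} gives $\sup_{m,z}\|\check\rho_m-\rho_m\|_\infty=o_P(1)$. It remains to compare $\rho_m\circ\check Q$ with $\rho_m\circ Q$.

Let $\delta=\|\check F/\check F(1)-F/F(1)\|_\infty$, which is $o_P(1)$. For $\delta<u<1-\delta$, both $\check Q(u)$ and $Q(u)$ lie in $[Q(u-\delta),Q(u+\delta)]$. If $v(t)$ is the variation of $\rho_m$ on $[0,t]$, then
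\[
\|\rho_m\{\check Q(u)\}-\rho_m\{Q(u)\}\|\le v\{Q(u+\delta)\}-v\{Q(u-\delta)\}.
\]
Integrating, and adding the two end intervals, gives $\int_0^1\|\rho_m\circ\check Q-\rho_m\circ Q\|\le4\delta\|\rho_m\|_V\le K\delta$.
\end{proof}

\subsection*{Proof of Theorem 1}

We have $n^{-1}\Sigma_0^{-1}\le V_h\le r^{-1}\Sigma_0^{-1}$. The lower bound shows that \eqref{tune} implies \eqref{rate}. The upper bound shows that \eqref{rate} forces $r_0\to\infty$ and $d\to\infty$. Put $\varepsilon_n=\{r\min(r_0,d^2)\}^{-1/2}$, so that $\varepsilon_nV_h^{-1/2}\to0$.

We may assume that $Eh=0$. The vectors $\psi-Ah$ and $Ah$ are uncorrelated. We can therefore write $\psi-Ah=D_1\xi_1$ and $Ah=D_2\xi_2$, where $D_1$ and $D_2$ are fixed matrices of full column rank and $(\xi_1,\xi_2)$ has mean zero and identity variance. Either block may be empty. Since $\xi_1$ is uncorrelated with $h$, their pilot covariance is $o_P(1)$. By Lemma \ref{l4}, the pilot covariance of $\check\psi-\psi$ and $h$ is $O_P(r_0^{-1/2})$. Hence
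\[
\check\Sigma^{-1}\check A=\Sigma_0^{-1}A+\Sigma_0^{-1}D_1o_P(1)+O_P(r_0^{-1/2}).
\]
Also $\PP_nh-\PP_rh=O_P(r^{-1/2})$. Lemma \ref{l3} and $r_0\le r$ now give
\[
\tilde\beta_h-\beta_0=\Sigma_0^{-1}\big[D_1\{\PP_r\xi_1+o_P(r^{-1/2})\}+D_2\PP_n\xi_2\big]+O_P(\varepsilon_n).
\]
The vector $\zeta_n=(r^{1/2}\PP_r\xi_1^\T,n^{1/2}\PP_n\xi_2^\T)^\T$ has identity variance. Each of its blocks is a normalized sum of independent copies of a fixed square integrable vector. So the Lindeberg condition holds, and $\zeta_n\to N(0,I)$ in distribution.

The matrix $O_n=V_h^{-1/2}\Sigma_0^{-1}(r^{-1/2}D_1,n^{-1/2}D_2)$ satisfies $O_nO_n^\T=I$, and
\[
V_h^{-1/2}(\tilde\beta_h-\beta_0)=O_n\zeta_n+o_P(1).
\]
Every subsequence has a further subsequence along which $O_n$ converges, and along it the limit law is $N(0,I)$. \qed

\subsection*{Proof of Theorem 2}

The hypotheses give $r_0\to\infty$, $d\to\infty$ and $\varepsilon_n=o(n^{-1/2})$, with $\varepsilon_n$ as above. Put $g=\check\Sigma^{-1}\check\psi-\Sigma_0^{-1}\psi$. By Lemma \ref{l3},
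\begin{equation}\label{dec}
\bQ-\beta_0=\Sigma_0^{-1}\PP_n\psi+\check\Sigma^{-1}\PP_n\check e_m-\check\Sigma^{-1}\PP_r\check e_d+(\PP_n-\PP_r)g+O_P(\varepsilon_n).
\end{equation}
Consider $(\PP_j-P)g$ for $j=r$ and $j=n$. By Lemma \ref{l4}, the pilot subjects contribute $O_P(r_0^{1/2}/r)$, which is $O_P(\varepsilon_n)$ because $r_0^2=O(r)$. Given the pilot, the other terms are independent and centered. Their contribution has conditional second moment at most $P\|g\|^2/r=O_P(\varepsilon_n^2)$. Thus $(\PP_n-\PP_r)g=O_P(\varepsilon_n)$.

Given all the data, the quadrature errors of different subjects are independent and centered. Lemma \ref{l5} therefore gives
\[
\PP_r\check e_d=O_P(r^{-1/2}d^{-1}),\qquad\PP_n(\check e_m-e_m)=o_P(n^{-1/2}),\qquad\PP_ne_m=O_P(n^{-1/2}).
\]
Substituting in \eqref{dec} proves the expansion in (i).

For each $n$, the terms $\psi+e_m$ are independent, identically distributed, centered and bounded by $K$. Their variance is $\Sigma_0+\Gamma_m\ge\Sigma_0$, because $E_Ue_m=0$. The Lindeberg--Feller theorem gives the normal limit. Lemmas \ref{l4} and \ref{l5}, with Markov's inequality, give $\PP_n\|\check h_m-\psi-e_m\|^2=o_P(1)$. Hence $\PP_n\check h_m^{\otimes2}=\Sigma_0+\Gamma_m+o_P(1)$, which completes (i).

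By Lemma \ref{l5}(b), $0\le\Gamma_m\le Km^{-\alpha}I\le KBm^{-\alpha}\Sigma_0$, which is (ii).

For (iii), Lemma \ref{l3} with $d=r=n$ gives $\hat\beta-\beta_0=\Sigma_0^{-1}\PP_n\psi+O_P(n^{-1})$. Moreover $\PP_ne_m=O_P(n^{-1/2}m^{-1})$ in general, and $e_m=0$ when $X$ is constant in time. \qed

\subsection*{Proof of Theorem 3}

\emph{Step 1: the covariate law.} Fix a smooth function $\varphi\ge0$, not identically zero and supported in $(0,1)$, with $|\varphi^{(j)}|\le1/2$ for $0\le j\le\ell+1$. Let $L$ be a random positive integer, and divide $(0,1]$ into $L$ equal cells. A set $S$ of \emph{active} cells and an amplitude $a_L$ are chosen as follows. For even $\alpha$, $S$ is one uniformly chosen cell and $a_L=L^{-\ell}$. For odd $\alpha$, $S$ contains all $L$ cells and $a_L=L^{-\ell-1}$. With independent fair signs $\epsilon_0,\epsilon_1,\dots$, put
\[
X(t)=\epsilon_0+a_L\sum_{j\in S}\epsilon_j\varphi(Lt-j+1).
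\]
In both cases,
\begin{equation}\label{size}
|S|a_L=L^{-\ell},\qquad|S|a_L^2L^{-2}=L^{-\alpha}.
\end{equation}
We have $|X|\le3/2$, and $|X^{(j)}|\le1/2$ for $1\le j\le\ell$. For $j\le\ell$, the variation of $X^{(j)}$ is at most $|S|a_LL^j/2\le1/2$. For odd $\alpha$, also $|X^{(\ell+1)}|\le1/2$.

Under $P_0$, $X$ is centered and independent of $T$. Thus $\bar X=0$, $P(Y\ge1)=e^{-1}$, and $\Sigma_0=\int_0^1EX(t)^2e^{-t}dt$ lies in $[1-e^{-1},9/4]$. So both conditions hold with $B=3$.

Regard $L$, $S$ and the signs as part of the complete data. The complete-data score of one subject is
\[
\dot l_\beta=\Delta X(Y)-\int_0^YXe^{\beta X}dt .
\]
Its variance $\mathcal I(\beta)$ under $P_\beta$ is continuous in $\beta$. Also $\dot l_0=\psi$, so $\mathcal I(0)=\Sigma_0$.

Suppose that $L_*$ and $q=P(L=L_*)$ satisfy $qL_*\ge48b$. We shall show that every estimator with budget $b$ satisfies
\begin{equation}\label{claim}
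\mathcal R(\beta^*)\ge(1+cqL_*^{-\alpha})\Sigma_0^{-1}.
\end{equation}

\emph{Step 2: a more informative experiment.} Let $|\beta|\le1/3$, so that $|\beta X|\le1/2$. Call subject $i$ \emph{hard} if $Y_i=1$ and $L_i=L_*$. The expected number of hard subjects is at least $nq\exp(-e^{1/2})\ge nq/6$.

Reveal at the start the estimator's random seed, all $(Y_i,\Delta_i,L_i,\epsilon_{i0})$, and the complete data of the subjects that are not hard. Then run the estimator. When it evaluates a hard subject $i$ in cell $j$, \emph{open} that cell by revealing $\epsilon_{ij}I(j\in S_i)$. When it stops, reveal all the sets $S_i$. Let $\mathcal T$ be the $\sigma$-field of everything revealed. Then $\beta^*$ is $\mathcal T$-measurable.

Given the initial information, the hard subjects are independent. For each of them, the law of $S$ and the active signs is the original law reweighted by $\exp(-\int_0^1e^{\beta X}dt)$. This weight is proportional to $\prod_{j\in S}\theta(\epsilon_j)$, where
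\[
\theta(\pm1)=\exp\Big\{-L_*^{-1}\int_0^1e^{\beta\{\epsilon_0\pm a_{L_*}\varphi(x)\}}dx\Big\}.
\]
Thus $S$ keeps its law, and given $S$ the active signs are independent. Each takes either value with probability at least $1/4$, because $|\log\{\theta(1)/\theta(-1)\}|\le e^{1/2}/3<1$.

Given the initial information, whether a particular sequence of requests and answers occurs depends only on the cells opened in that sequence. This has two consequences. First, given $\mathcal T$, the signs of the unopened active cells are still independent with the same laws. Second, for even $\alpha$, an active cell that has not yet been found is at each stage uniform over the unopened cells of its subject.

\emph{Step 3: the information that is lost.} Let $s_*$ be the value of $|S|$ when $L=L_*$. We show that the expected number of unopened active cells of hard subjects is at least $nqs_*/12$. For odd $\alpha$, it is at least $nqL_*/6-bn\ge nqL_*/12$.

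For even $\alpha$, an evaluation of a subject with fewer than $L_*/2$ opened cells discovers its active cell with conditional probability at most $2/L_*$. Such evaluations make at most $2bn/L_*$ discoveries in expectation. The expected number of subjects that ever have $L_*/2$ or more opened cells is also at most $2bn/L_*$. The expected number of active cells that stay unopened is therefore at least $nq/6-4bn/L_*\ge nq/12$.

The total score $\dot l_{n,\beta}=\sum_i\dot l_\beta(Z_i)$ is the sum of a $\mathcal T$-measurable term and one term $-\int_{\rm cell}X_ie^{\beta X_i}dt$ for each unopened active cell. The derivative of $xe^{\beta x}$ is at least $e^{-1/2}/2$ on $|x|\le3/2$. The two possible values of each such term therefore differ by at least $e^{-1/2}a_{L_*}L_*^{-1}\int\varphi$. By conditional independence and \eqref{size},
\[
E_\beta\var_\beta(\dot l_{n,\beta}\mid\mathcal T)\ge n\gamma,\qquad\gamma=cqL_*^{-\alpha},
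\]
where we take $c\le1/2$, so that $\gamma<\Sigma_0$. Consequently,
\begin{equation}\label{info}
E_\beta\big[\{E_\beta(\dot l_{n,\beta}\mid\mathcal T)\}^2\big]\le n\{\mathcal I(\beta)-\gamma\}.
\end{equation}

\emph{Step 4: the risk.} We follow the proof of the van Trees inequality (Gill and Levit, 1995). Let $\delta=u/\sqrt n\le1/3$, and take the prior density $\varpi(\beta)=\delta^{-1}\cos^2\{\pi\beta/(2\delta)\}$ on $[-\delta,\delta]$. It satisfies $\int\varpi'^2/\varpi=\pi^2/\delta^2$. Let $\bar\beta$ be the projection of $\beta^*$ on $[-\delta,\delta]$. For $|\beta|\le\delta$,
\[
n(\bar\beta-\beta)^2\le\min\{n(\beta^*-\beta)^2,4u^2\}.
\]
The complete-data likelihood is smooth in $\beta$ with bounded score, and $\varpi(\pm\delta)=0$. Integration by parts gives
\[
\int E_\beta\big[(\bar\beta-\beta)\{\dot l_{n,\beta}+\varpi'(\beta)/\varpi(\beta)\}\big]\varpi(\beta)\,d\beta=1 .
\]
Since $\bar\beta$ is $\mathcal T$-measurable, we may replace the score by its conditional expectation given $\mathcal T$, which has mean zero. The Cauchy--Schwarz inequality and \eqref{info} then give
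\[
\int nE_\beta(\bar\beta-\beta)^2\varpi(\beta)\,d\beta\ge\Big\{\sup_{|\beta|\le\delta}\mathcal I(\beta)-\gamma+\pi^2/u^2\Big\}^{-1}.
\]
Let $n\to\infty$ and then $u\to\infty$. We obtain $\mathcal R(\beta^*)\ge(\Sigma_0-\gamma)^{-1}\ge\Sigma_0^{-1}(1+4\gamma/9)$, which proves \eqref{claim}.

\emph{Step 5: conclusion.} For (i), take $L=\lceil48b\rceil$ with probability one.

For (ii), take $P(L=2^j)=1/\{j(j+1)\}$ for $j\ge1$. Given $b$, let $L_*=2^j$, where $j$ is the smallest positive integer with $2^j\ge48b\,j(j+1)$. Then $j\le K\log(2b)$, and minimality gives $L_*\le96bj^2$. Hence $qL_*^{-\alpha}\ge cb^{-\alpha}\{\log(2b)\}^{-2\alpha-2}$.

For (iii), the budget follows from the count after \eqref{tune}. Let $u_n\to u$. By Taylor expansion, the log likelihood ratio of $P_{u_n/\sqrt n}$ to $P_0$ for the whole sample is
\[
u\sqrt n\,\PP_n\psi-u^2\Sigma_0/2+o_P(1).
\]
The law of the auxiliary randomization does not depend on $\beta$. The influence function $\Sigma_0^{-1}(\psi+e_m)$ in Theorem \ref{th2}(i) has covariance $1$ with $\psi$. By Le Cam's third lemma (van der Vaart, 1998, Example 6.7), $\sqrt n(\bQ-u_n/\sqrt n)$ converges under $P_{u_n/\sqrt n}$ to a centered normal law with variance $\Sigma_0^{-1}(\Sigma_0+\Gamma_m)\Sigma_0^{-1}$. This holds for every convergent sequence $u_n$, so the expected truncated loss converges uniformly over bounded local parameters. Letting the truncation level tend to infinity gives (iii). \qed

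\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andersen, P. K. and Gill, R. D. (1982). Cox's regression model for counting processes: a large sample study. \emph{Annals of Statistics} 10, 1100--1120.

Bakhvalov, N. S. (1959). On the approximate calculation of multiple integrals (in Russian). \emph{Vestnik Moskovskogo Universiteta} 4, 3--18.

Borgan, \O., Goldstein, L. and Langholz, B. (1995). Methods for the analysis of sampled cohort data in the Cox proportional hazards model. \emph{Annals of Statistics} 23, 1749--1778.

Cox, D. R. (1972). Regression models and life-tables. \emph{Journal of the Royal Statistical Society B} 34, 187--220.

Dempsey, W. (2022). Recurrent event analysis in the presence of real-time high frequency data via random subsampling. arXiv:2204.06632.

Giles, M. B. (2008). Multilevel Monte Carlo path simulation. \emph{Operations Research} 56, 607--617.

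Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.

Goldstein, L. and Langholz, B. (1992). Asymptotic theory for nested case-control sampling in the Cox regression model. \emph{Annals of Statistics} 20, 1903--1928.

Haber, S. (1966). A modified Monte-Carlo quadrature. \emph{Mathematics of Computation} 20, 361--368.

Han, D., Sun, L., Wang, C., Wang, D., Wang, H. and Zhang, H. (2026). Efficient Poisson subsampling for the partially linear additive Cox model. arXiv:2608.19599.

Iashchinskaia, E. and Gladin, E. (2026). Scalable Cox regression via grouped risk sets and sharper LogSumExp rates. arXiv:2609.40120.

Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability} 18, 1269--1283.

Novak, E. (1988). \emph{Deterministic and Stochastic Error Bounds in Numerical Analysis}. Lecture Notes in Mathematics 1349. Springer.

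Prentice, R. L. (1986). On the design of synthetic case-control studies. \emph{Biometrics} 42, 301--310.

Robins, J. M., Prentice, R. L. and Blevins, D. (1989). Designs for synthetic case-control studies in open cohorts. \emph{Biometrics} 45, 1103--1116.

Su, M., Wang, Q. and Wang, R. (2023). A moment-assisted approach for improving subsampling-based MLE with large-scale data. arXiv:2309.09872.

Su, M. and Wang, R. (2025). Moment-assisted subsampling method for Cox proportional hazards model with large-scale data. arXiv:2501.06924.

Tarkhan, A. and Simon, N. (2020). BigSurvSGD: big survival data analysis via stochastic gradient descent. arXiv:2003.00116.

Thomas, D. C. (1977). Addendum to ``Methods of cohort analysis: appraisal by application to asbestos mining''. \emph{Journal of the Royal Statistical Society A} 140, 483--485.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

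Waagepetersen, R. (2008). Estimating functions for inhomogeneous spatial point processes with incomplete covariate data. \emph{Biometrika} 95, 351--363.

Wang, J., Zeng, D. and Lin, D.-Y. (2024). Fitting the Cox proportional hazards model to big data. \emph{Biometrics} 80, ujae018.

Wang, Y., Hong, C., Palmer, N., Di, Q., Schwartz, J., Kohane, I. and Cai, T. (2021). A fast divide-and-conquer sparse Cox regression. \emph{Biostatistics} 22, 381--401.

Witsenhausen, H. S. (1975). On sequences of pairs of dependent random variables. \emph{SIAM Journal on Applied Mathematics} 28, 100--113.

Zeng, L., Tang, W., Ren, Z. and Ding, Y. (2024). Mini-batch estimation for deep Cox models: statistical foundations and practical guidance. arXiv:2408.02839.

Zhang, H., Zuo, L., Wang, H. and Sun, L. (2024). Approximating partial likelihood estimators via optimal subsampling. \emph{Journal of Computational and Graphical Statistics} 33, 276--288.

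\endgroup
\end{document}
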